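# Well-conditioned matrix equations on which the secant method diverges with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secant method of Monsalve and Raydan replaces the derivative of a map on $\mathbb{C}^{n\times n}$ by a single $n\times n$ matrix. We solve this iteration in closed form for the equation $NXM=C$, when $M$ is annihilated by a quadratic polynomial and $N$, $M$, the initial step and the initial error are nonsingular. For $XM=C$ with $M=\mathrm{diag}(I_{n/2},\kappa I_{n/2})$ and any fixed $\kappa>1$, we deduce that the method diverges except with probability exponentially small in $n$. This holds for every initial guess with nonsingular error, however accurate, if the other guess is a complex Gaussian perturbation of it. When the initial error is a multiple of a unitary matrix, the transition from convergence to divergence occurs at $\kappa-1\asymp n^{-1/4}$, and we identify its limit law. For nonlinear problems with the same derivative at the root, which include instances of matrix inversion and of the quadratic matrix equation, we obtain unbounded amplification of small random errors with the same probability bound, and arbitrarily slow linear convergence on open sets of initial guesses.

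**Keywords:** Secant method, matrix equations, local convergence, commutator, Ginibre process.

## 1 Introduction

Our purpose is to show how far a convergence theory can go for the secant method that Monsalve and Raydan [11] proposed for the problem

$$F(X_*)=0,\qquad F:\mathbb{C}^{n\times n}\to\mathbb{C}^{n\times n}. \tag{1}$$

We write $S_k=X_{k+1}-X_k$, $Y_k=F(X_{k+1})-F(X_k)$ and $E_k=X_k-X_*$.

**Algorithm 1** Matrix secant method [11]

Given $X_{-1},X_0\in\mathbb{C}^{n\times n}$
**for** $k=0,1,\dots$ **do**
  **Solve** $A_kS_{k-1}=Y_{k-1}$ for a nonsingular $A_k\in\mathbb{C}^{n\times n}$
  **Set** $X_{k+1}=X_k-A_k^{-1}F(X_k)$
**end for**

The inverse version solves $B_kY_{k-1}=S_{k-1}$ and uses $B_k$ in place of $A_k^{-1}$. Everything below holds for both versions. Their appeal is that they avoid the $n^2\times n^2$ operators of the usual quasi-Newton methods.

Local q-superlinear convergence and stability are proved in [11] for a specialized iteration for the inverse of a diagonalizable matrix, the secant-Schulz method. For Algorithm 1 itself, that paper gives an informal argument for local convergence under the standard assumptions (a Lipschitz derivative that is nonsingular at the root), and successful experiments on quadratic equations. The subject is surveyed in [12]. Macías, Martínez and Pérez [10] later gave sufficient conditions for local and superlinear convergence. We know of no earlier work that solves the iteration for noncommuting data or estimates how often it fails.

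Linear problems are a natural test. On nonsingular linear systems Broyden's method, when it is well defined, terminates [4]. On strictly convex quadratics the Barzilai-Borwein method, whose secant approximation is a single scalar, converges from every initial guess [14], although not always superlinearly [9].

Algorithm 1 behaves very differently. Let $n$ be even and consider

$$F(X)=XM-C,\qquad M=\mathrm{diag}(I_{n/2},\kappa I_{n/2}),\qquad \kappa>1. \tag{2}$$

The derivative is self-adjoint and positive definite, with condition number $\kappa$. Take any $X_0$ with $E_0$ nonsingular, and let $X_{-1}$ be a complex Gaussian perturbation of $X_0$ of any size. We prove that the errors grow geometrically, except with probability at most

$$\varepsilon(n,\kappa)=(\pi n)^{1/3}\left(1+\frac{(\kappa-1)^4}{4\kappa^2}\right)^{-(n-1)/12}. \tag{3}$$

For instance, $\varepsilon(400,3)<10^{-4}$. Hence the standard assumptions do not give local convergence even for a fixed positive fraction of initial guesses, and no fixed bound $\kappa>1$ on the condition number repairs this. When $E_0$ is a multiple of a unitary matrix, we find the exact limit: the probability of convergence tends to one if $(\kappa-1)n^{1/4}\to0$, to zero if $(\kappa-1)n^{1/4}\to\infty$, and to a hole probability of the Ginibre process in between.

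The paper proceeds as follows. In section 2 we solve the iteration by means of a conserved matrix. In section 3 we prove the bound (3) and the sharp threshold. In section 4 we turn to the two nonlinear problems considered in [11]. Section 5 contains some closing remarks.

## 2 The secant equation for linear matrix problems

Throughout this section $F(X)=NXM-C$, where $N$ is nonsingular and

$$(M-aI)(M-bI)=0,\qquad s=a+b,\qquad d=ab\ne0. \tag{4}$$

Every nonsingular $2\times2$ matrix satisfies such a relation. Replacing $F$ by $N^{-1}F$ does not change the iterates, so in the proofs we take $N=I$ and $F(X_k)=E_kM$.

Let us call $U$ *admissible* if $U^2-sU+dI=0$. In that case $\widetilde U=sI-U=dU^{-1}$ is admissible, and so is every matrix similar to $U$. For admissible $U$ and $V$, expanding the products gives

$$(U-V)V=\widetilde U(U-V),\qquad (U-V)U=\widetilde V(U-V). \tag{5}$$

Identities of this kind are familiar from the theory of two projections [3, 5]. They turn the secant step into an invertible substitution on a pair of matrices, and this substitution preserves the group commutator, much as in Nielsen's theorem on the free group of rank two [13]. We denote the spectral radius by $\rho$.

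**Theorem 2.1** *Assume (4), and let $S_{-1}$ and $E_0$ be nonsingular. Define*

$$P=S_{-1}MS_{-1}^{-1},\qquad R=E_0ME_0^{-1},\qquad W=I-P^{-1}R^{-1}PR.$$

*Then the secant equation has a nonsingular solution at every step, and the iterates do not depend on which solution is used. Moreover, $E_1=(I-P^{-1}R)E_0$ and*

$$E_{k+2}=WE_k\quad(k\ge0),\qquad \lim_{k\to\infty}\|E_k\|^{1/k}=\rho(W)^{1/2}. \tag{6}$$

*The iterates converge to $X_*$ if and only if $\rho(W)<1$. If $W$ is nonsingular, then so are $E_k$, $S_k$ and $Y_k$ for all $k\ge0$.*

**Proof.** Define admissible matrices by $P_0=P$, $R_0=R$ and

$$P_{k+1}=P_k^{-1}R_kP_k,\qquad R_{k+1}=\widetilde P_k=dP_k^{-1}. \tag{7}$$

The substitution (7) can be inverted, so all the pairs $(P_k,R_k)$ generate the same unital algebra $\mathcal A$. We prove by induction that

1. $S_{k-1}M=P_kS_{k-1}$;
2. $E_kM=R_kE_k$;
3. $\mathcal V_k=\mathrm{range}(E_k)$ is invariant under $\mathcal A$ and is contained in $\mathrm{range}(S_{k-1})$.

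These claims are clear for $k=0$. Suppose that they hold for $k$. Since $Y_{k-1}=S_{k-1}M$, the first says that $A_k=P_k$ solves the secant equation. By the third, $F(X_k)=E_kM=Y_{k-1}U$ for some matrix $U$. Every $B_k$ with $B_kY_{k-1}=S_{k-1}$ therefore gives the same step $-S_{k-1}U$. Taking $B_k=P_k^{-1}$ we obtain

$$S_k=-P_k^{-1}E_kM,\qquad E_{k+1}=P_k^{-1}(P_k-R_k)E_k .$$

It follows that $S_kM=-P_k^{-1}R_kE_kM=P_{k+1}S_k$ and, by (5),

$$E_{k+1}M=P_k^{-1}(P_k-R_k)R_kE_k=\widetilde P_kE_{k+1}=R_{k+1}E_{k+1}.$$

Next, $\mathrm{range}(S_k)=P_k^{-1}\mathcal V_k=\mathcal V_k$. By (5), the subspace $(P_k-R_k)\mathcal V_k$ of $\mathcal V_k$ is invariant under $\widetilde P_k$ and $\widetilde R_k$, and hence under $\mathcal A$. In particular, it equals its image $\mathcal V_{k+1}$ under $P_k^{-1}$. This completes the induction, and also shows that $\mathcal V_{k+1}\subseteq\mathcal V_k$.

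From $F(X_{k+1})=R_kE_k+P_{k+1}S_k$ we now get

$$E_{k+2}=E_{k+1}-P_{k+1}^{-1}F(X_{k+1})=(I-P_{k+1}^{-1}R_k)E_k .$$

The matrix in parentheses does not depend on $k$, because (7) gives

$$P_{k+2}^{-1}R_{k+1}=P_{k+1}^{-1}R_{k+1}^{-1}P_{k+1}R_{k+1}=P_{k+1}^{-1}P_kP_{k+1}P_k^{-1}=P_{k+1}^{-1}R_k .$$

For $k=0$ it equals $W$.

Thus $E_{2j}=W^jE_0$ and $E_{2j+1}=W^jE_1$. Since $\mathcal V_2\subseteq\mathcal V_1$, there is a fixed $U$ with $E_2=E_1U$, and then $E_{2j+2}=E_{2j+1}U$ for all $j$. As $E_0$ is nonsingular, Gelfand's formula gives the limit in (6), and $E_k\to0$ if and only if $W^j\to0$. Finally, if $W$ is nonsingular, then $\mathcal V_k=\mathbb{C}^n$ for even $k$, and hence for all $k$. □

In particular, the convergence is superlinear only if $W$ is nilpotent, and then the method terminates.

For the rest of this section, let $M$ have two distinct eigenvalues $a$ and $b$. For nonsingular $V$, the secant iterates of the map $X\mapsto F(XV^{-1})V$ are $X_kV$. We may therefore assume that $M=\mathrm{diag}(aI_m,bI_{n-m})$, with $1\le m<n$. Partitioning matrices accordingly, we set

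$$\eta=\frac{(a-b)^2}{ab},\qquad T=E_0^{-1}S_{-1},\qquad J=T_{11}(T^{-1})_{11},\qquad \Pi=\mathrm{diag}(I_m,0).$$

**Lemma 2.1** *The nonzero eigenvalues of $W$ are the nonzero roots of the equations*

$$w^2-tw+t=0,\qquad t=\eta^2h(1-h), \tag{8}$$

*where $h$ runs over the eigenvalues of $J$. In particular, $\rho(W)^2\ge|t|$ for each such $t$. Interchanging $S_{-1}$ and $E_0$, or multiplying either by a nonzero scalar, does not change $\rho(W)$.*

**Proof.** Let $K=I-W$, $\Delta=RP-PR$ and $\Sigma=sI-P-R$. Admissibility gives $\Delta=(P-R)\Sigma$, $\Sigma P=R\Sigma$ and $\Sigma R=P\Sigma$. Hence $\Sigma K=K^{-1}\Sigma$. We also have

$$I-K=P^{-1}R^{-1}\Delta,\qquad K^{-1}-I=R^{-1}P^{-1}\Delta,\qquad R^{-1}P^{-1}-P^{-1}R^{-1}=d^{-2}\Delta,$$

and so

$$2I-K-K^{-1}=-d^{-2}\Delta^2. \tag{9}$$

If $Kv=\mu v$ with $v\neq0$ and $\mu\ne1$, then $\Delta v\ne0$. Thus $\Sigma v\ne0$, and $\Sigma v$ is an eigenvector of $K$ for $1/\mu$. The spectrum of $K$ is therefore closed under inversion. Interchanging $S_{-1}$ and $E_0$ replaces $K$ by $K^{-1}$, and scaling leaves $P$ and $R$ unchanged, which proves the last claim. It also follows that a number $\mu\ne0,1$ is an eigenvalue of $K$ if and only if $2-\mu-1/\mu$ is an eigenvalue of (9).

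Now $E_0^{-1}RE_0=bI+(a-b)\Pi$ and $E_0^{-1}PE_0=bI+(a-b)T\Pi T^{-1}$. For suitable blocks $U$ and $V$,

$$T\Pi T^{-1}=\begin{pmatrix}J&U\\V&*\end{pmatrix},\qquad E_0^{-1}\Delta E_0=(a-b)^2\begin{pmatrix}0&U\\-V&0\end{pmatrix}.$$

The first matrix is idempotent, so $UV=J-J^2$. The matrix (9) is similar to $\eta^2\,\mathrm{diag}(UV,VU)$, and its nonzero eigenvalues are the nonzero numbers $t$ in (8). With $w=1-\mu$, the equation $2-\mu-1/\mu=t$ becomes (8). The product of its two roots is $t$. □

**Corollary 2.1** *Let $n\ge2$, and let $M$ satisfy (4) and have two distinct eigenvalues. For all $0<\alpha<\beta<\infty$ there is a nonempty open cone of pairs $(E_{-1},E_0)$ on which $\alpha<\lim\|E_k\|^{1/k}<\beta$.*

**Proof.** The number $\rho(W)$ is continuous and scale invariant on the open set where $S_{-1}$ and $E_0$ are nonsingular. It is enough to show that it takes every positive value. Let $T$ agree with the identity, except that its submatrix in rows and columns $1$ and $n$ is $\left(\begin{smallmatrix}1&1\\h-1&h\end{smallmatrix}\right)$. Then $J=\mathrm{diag}(h,1,\dots,1)$. By Lemma 2.1, $\rho(W)$ vanishes at $h=1$ and tends to infinity with $h$. □

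As an illustration, $M=\mathrm{diag}(1,2)$, $E_0=I$ and $S_{-1}=\left(\begin{smallmatrix}1&1\\2&3\end{smallmatrix}\right)$ give

$$E_1=\begin{pmatrix}-1&1\\-3&2\end{pmatrix},\qquad E_2=W=\frac12\begin{pmatrix}3&-4\\3&-6\end{pmatrix},\qquad E_3=\frac12\begin{pmatrix}9&-5\\15&-9\end{pmatrix}.$$

Here $t=-3/2$ and $\rho(W)=(3+\sqrt{33})/4>2$.

## 3 Special case: Random initial guesses

By Corollary 2.1, convergence and divergence both occur on open sets. We now compare the sizes of these sets. In this section $F(X)=NXM-C$, with $N$ nonsingular and

$$n=2m,\qquad M=\mathrm{diag}(I_m,\kappa I_m),\qquad \kappa>1,\qquad \eta=(\kappa-1)^2/\kappa .$$

A matrix is *Gaussian* if its entries are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb{C}$. We make the following assumption.

**(G)** One of $S_{-1}$ and $E_0$ is a fixed nonsingular matrix, and the other is a fixed nonzero multiple of a Gaussian matrix $G$.

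This covers a given $X_0$ with $X_{-1}=X_0-\delta G$. The results also apply to the scalar guesses $X_{-1}=\alpha I\neq0$ and $X_0=0$ for (2) with Gaussian $C$, since then $R=CMC^{-1}$, just as if $E_0=C$.

Under (G), the matrix $W$ is almost surely nonsingular. Indeed, by (8) and (9) it suffices that $\det(J-J^2)\ne0$, and this rational function of $T$ is not identically zero, because

$$T=\begin{pmatrix}I_m&I_m\\(h-1)I_m&hI_m\end{pmatrix}\quad\text{gives}\quad J=hI_m. \tag{10}$$

So every secant equation has a unique solution, and the divergence proved below involves no breakdown.

By Lemma 2.1 we may take $E_0$ fixed and $S_{-1}=G=[G_1,\,G_2]$, where each block has $m$ columns. Consider the random entire function

$$f(\zeta)=\det[\Phi(\zeta)G_1,\;G_2],\qquad \Phi(\zeta)=E_0\,\mathrm{diag}(e^{\zeta}I_m,e^{-\zeta}I_m)\,E_0^{-1}.$$

The matrix $G^{-1}[\Phi G_1,\,G_2]$ is block triangular, with diagonal blocks $(G^{-1}\Phi G)_{11}$ and $I_m$. Also, $G^{-1}\Phi G=e^{-\zeta}I+2\sinh\zeta\;T^{-1}\Pi T$, and $(T^{-1})_{11}T_{11}$ has the same characteristic polynomial as $J$. Therefore

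$$f(\zeta)=\det G\;\det\left(e^{-\zeta}I_m+2\sinh\zeta\;J\right).$$

A zero $\zeta$ of $f$ gives the eigenvalue $h=-e^{-\zeta}/(2\sinh\zeta)$ of $J$, for which

$$t=-\frac{\eta^2}{4\sinh^2\zeta}. \tag{11}$$

Thus convergence requires that $f$ have no zero near the origin. We estimate the probability of this event with Jensen's formula, a standard tool for such questions [6, 15], and the following bound, which does not depend on $E_0$.

**Lemma 3.1** *For all $\zeta\in\mathbb{C}$,*

$$\left(\mathbb{E}\,|f(\zeta)|^{-1}\right)^2\le\frac{\pi}{(n-1)!}\,(\cosh\mathrm{Re}\,\zeta)^{1-n}.$$

**Proof.** Let $\Lambda=\Phi^*\Phi$ and $\lambda=\mathrm{Re}\,\zeta$. Condition on $G_1$ and project $G_2$ onto the orthogonal complement of $\mathrm{range}(\Phi G_1)$. This shows that $|f(\zeta)|$ is distributed as $\det(G_1^*\Lambda G_1)^{1/2}|\det G'|$, where $G'$ is an independent $m\times m$ Gaussian matrix. By Gram-Schmidt, $|\det G'|^2$ is a product of independent gamma variables of shapes $1,\dots,m$. Since $\Gamma(j-\frac12)^2\le\Gamma(j)\Gamma(j-1)$ for $j\ge2$,

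$$\left(\mathbb{E}\,|\det G'|^{-1}\right)^2=\prod_{j=1}^m\frac{\Gamma(j-\frac12)^2}{\Gamma(j)^2}\le\frac{\pi}{(m-1)!}. \tag{12}$$

For $v\in\mathbb{C}^m$, the vector $G_1v$ is complex normal with covariance $\|v\|_2^2I$. Hence

$$\mathbb{E}\det(G_1^*\Lambda G_1)^{-1}=\frac1{\pi^m}\int_{\mathbb{C}^m}\mathbb{E}\,e^{-v^*G_1^*\Lambda G_1v}\,dv=\frac1{(m-1)!}\int_0^\infty\frac{y^{m-1}\,dy}{\det(I+y\Lambda)}. \tag{13}$$

The coefficient of $y^j$ in $\det(I+y\Phi^*\Phi)$ is the sum of the squared moduli of the $j\times j$ minors of $\Phi$. Passing to a Schur form and keeping only the principal minors, we obtain, with $y=e^{2x}$,

$$\det(I+y\Lambda)\ge(1+ye^{2\lambda})^m(1+ye^{-2\lambda})^m=(4y)^m(\sinh^2x+\cosh^2\lambda)^m .$$

After the substitution $\sinh x=\xi\cosh\lambda$, the last integral in (13) is therefore at most

$$\mathcal I(\lambda)=\frac{2}{4^m}(\cosh\lambda)^{1-n}\int_{\mathbb{R}}\frac{d\xi}{(1+\xi^2)^m\sqrt{1+\xi^2\cosh^2\lambda}}\le(\cosh\lambda)^{1-n}\,\mathcal I(0),$$

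where

$$\mathcal I(0)=\int_0^\infty\frac{y^{m-1}\,dy}{(1+y)^{n}}=\frac{(m-1)!^2}{(n-1)!}.$$

By the Cauchy-Schwarz inequality, (13) bounds the square of $\mathbb{E}\det(G_1^*\Lambda G_1)^{-1/2}$. Multiplying by (12) gives the result. □

**Theorem 3.1** *Under (G), for every $L>0$,*

$$\Pr\{\rho(W)\le L\}\le(\pi n)^{1/3}\left(1+\frac{\eta^2}{4L^2}\right)^{-(n-1)/12}.$$

*In particular, $\|E_k\|$ tends to infinity geometrically, except with probability at most $\varepsilon(n,\kappa)$.*

**Proof.** Define $r>0$ by $\sinh r=\eta/(2L)$, and let $\langle\cdot\rangle$ denote the mean over the circle $|\zeta|=r$. If $f$ has a zero with $|\zeta|<r$, then $|\sinh\zeta|<\sinh r$. By (11) and Lemma 2.1, this forces $\rho(W)>L$. On the event $\rho(W)\le L$, Jensen's formula therefore gives $|f(0)|\exp\langle\log|f|^{-1}\rangle=1$. If $p$ is the probability of this event, Hölder's inequality yields

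$$p\le\mathbb{E}\left[\left(|f(0)|\exp\langle\log|f|^{-1}\rangle\right)^{2/3}\right]\le\left(\mathbb{E}|f(0)|^2\right)^{1/3}\left(\mathbb{E}\exp\langle\log|f|^{-1}\rangle\right)^{2/3}.$$

Here $\mathbb{E}|f(0)|^2=\mathbb{E}|\det G|^2=n!$. Let $g(\zeta)$ be the square root of the bound in Lemma 3.1. By the arithmetic-geometric mean inequality,

$$\mathbb{E}\exp\left\langle\log\frac{1}{g|f|}\right\rangle\le\mathbb{E}\left\langle\frac1{g|f|}\right\rangle\le1 .$$

Consequently,

$$p^3\le n!\,\exp\langle\log g^2\rangle=\pi n\,\exp\left(-(n-1)\langle\log\cosh\mathrm{Re}\,\zeta\rangle\right).$$

The product formula for $\cosh$ shows that $y\mapsto\log\cosh\sqrt y$ is concave. Hence $\log\cosh(r\cos\theta)\ge\cos^2\theta\,\log\cosh r$, and

$$\langle\log\cosh\mathrm{Re}\,\zeta\rangle\ge\frac12\log\cosh r=\frac14\log\left(1+\frac{\eta^2}{4L^2}\right).$$

This proves the bound. The last claim follows from (6) with $L=1$. □

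The divergence also becomes faster with the dimension. Choosing $L^2=\eta^2n/(20\log n)$, we see that the growth factor $\lim\|E_k\|^{1/k}$ exceeds $\eta^{1/2}(n/(20\log n))^{1/4}$ with probability tending to one.

We next determine how close to one $\kappa$ must be. The *Ginibre process* is the determinantal point process on $\mathbb{C}$ with kernel

$$\mathbb{K}(u,u')=\pi^{-1}\exp\left(u\bar u'-|u|^2/2-|u'|^2/2\right).$$

It has no point in the disc $|u|\le r$ with probability $q(r)=\prod_{j\ge1}\Pr\{\gamma_j>r^2\}$, where $\gamma_j$ is a gamma variable of shape $j$ [6, 7]. In particular, $0<q(r)\le e^{-r^2}$. Define the compact set

$$\mathcal D=\{v\in\mathbb{C}:\ v^2=\xi^2-\xi\ \text{ for some }|\xi|\le1\}.$$

It lies in the disc $|v|\le\sqrt2$. It contains the unit disc, because the two solutions $\xi$ have product $-v^2$. Its boundary lies in the curve given by $|\xi|=1$, and so has area zero.

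For $0<\tau<\infty$, let $p(\tau)$ be the probability that the Ginibre process has no point in $\tau\mathcal D$. Then $0<q(\sqrt2\,\tau)\le p(\tau)\le q(\tau)<1$. We put $p(0)=1$ and $p(\infty)=0$.

**Theorem 3.2** *Assume (G), with the fixed matrix a multiple of a unitary matrix. Let $n\to\infty$ through even values, and let $\kappa=\kappa_n$ satisfy $(\kappa_n-1)^2\sqrt n/4\to\tau\in[0,\infty]$. Then*

$$\Pr\{X_k\to X_*\}\longrightarrow p(\tau).$$

**Proof.** We may now take $T$ itself to be Gaussian. By the Schur complement formula,

$$J=(I-Z)^{-1},\qquad Z=T_{12}T_{22}^{-1}T_{21}T_{11}^{-1}.$$

Let $c=(m+1)/2$, and write the eigenvalues of $Z$ as $z=e^{2u/\sqrt c}$, with $u$ in the strip $-\pi\sqrt c/2<\mathrm{Im}\,u\le\pi\sqrt c/2$. The corresponding $t$ is given by (11) with $\zeta=u/\sqrt c$. A number $w$ solves (8) exactly when $\xi=1/w$ satisfies $\xi^2-\xi=-1/t$. By Theorem 2.1, the method converges if and only if none of the points $u$ lies in

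$$\mathcal D_n=\{u\text{ in the strip}:\ (2/\eta)\sinh(u/\sqrt c)\in\mathcal D\}.$$

We use the following case of a theorem of Adhikari, Reddy, Reddy and Saha [1, Theorem 1]. The eigenvalues of $Z$ have joint density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_i\omega(z_i)$, where $\omega(z)\,dz$ is the image of the measure

$$|x_2x_4|^{2(m-1)}e^{-\sum_j|x_j|^2}\,dx\quad\text{on }\mathbb{C}^4$$

under $z=x_1x_3/(x_2x_4)$. Local Ginibre limits for products of Gaussian matrices are well known [2, 8]. We include the short computation needed here.

Normalize $|z|^{m-1}\omega(z)\,dz$ to be a probability measure. Under it, $\arg z$ is uniform and independent of $|z|$, and $|z|^2$ is distributed as $g_1g_3/(g_2g_4)$, with independent gamma variables $g_j$ of shape $c$. Let $\varphi_n$ be the resulting density of $\mathrm{Re}\,u=(\sqrt c/4)\log|z|^2$. For $0\le j<m$ put $\nu=j-(m-1)/2$. Up to a common factor of modulus one, the functions $z^j|z|^{-(m-1)/2}$ equal $e^{2\nu u/\sqrt c}$. They are orthogonal, with squared norms $1/b_\nu$, where

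$$b_\nu=\frac{\Gamma(c)^4}{\Gamma(c+\nu)^2\,\Gamma(c-\nu)^2}.$$

The points $u$ therefore form a determinantal process on the strip, with kernel

$$\mathbb{K}_n(u,u')=\frac{\sqrt{\varphi_n(\mathrm{Re}\,u)\,\varphi_n(\mathrm{Re}\,u')}}{\pi\sqrt c}\sum_\nu b_\nu\,e^{2\nu(u+\bar u')/\sqrt c}. \tag{14}$$

The characteristic function of $\varphi_n$ is

$$\left|\frac{\Gamma(c+i\sigma\sqrt c/4)}{\Gamma(c)}\right|^4=\prod_{j\ge0}\left(1+\frac{c\,\sigma^2}{16(c+j)^2}\right)^{-2}.$$

Since $1\le\sum_jc/(c+j)^2\le1+1/c$, it is bounded by $(1+\sigma^2/16)^{-2}$ and tends to $e^{-\sigma^2/8}$. By Fourier inversion, $\varphi_n(x)\to\sqrt{2/\pi}\,e^{-2x^2}$ uniformly.

Put $v=2\nu/\sqrt c$. By Taylor's theorem, $-\log b_\nu=\frac12v^2c\,(\log\Gamma)''(y)$ for some $y$ with $|y-c|\le|\nu|<c$. Moreover, $1/y\le(\log\Gamma)''(y)\le1/y+1/y^2$. Thus $b_\nu\le e^{-v^2/4}$ for all $\nu$, and $b_\nu-e^{-v^2/2}\to0$ uniformly for bounded $v$. Multiplied by the mesh $2/\sqrt c$, the sum in (14) is a Riemann sum that converges locally uniformly to

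$$\int_{\mathbb{R}}e^{-v^2/2+v(u+\bar u')}\,dv=\sqrt{2\pi}\,e^{(u+\bar u')^2/2}.$$

Writing $u=x+iy$ and $u'=x'+iy'$, we conclude that, locally uniformly,

$$\mathbb{K}_n(u,u')\to\pi^{-1}e^{-x^2-x'^2+(u+\bar u')^2/2}=e^{ixy}\,\mathbb{K}(u,u')\,e^{-ix'y'}.$$

The two phase factors cancel in determinants.

The probability of convergence is

$$\sum_{j\ge0}\frac{(-1)^j}{j!}\int_{\mathcal D_n^{\,j}}\det\left(\mathbb{K}_n(u_i,u_l)\right)_{i,l=1}^j\,du_1\cdots du_j . \tag{15}$$

Our hypothesis implies that $\tau_n=\eta\sqrt c/2\to\tau$. Since $|\sinh\zeta|\ge2|\zeta|/\pi$ for $|\mathrm{Im}\,\zeta|\le\pi/2$, the set $\mathcal D_n$ lies in the disc of radius $\pi\tau_n/\sqrt2$. If $\tau<\infty$, these sets are uniformly bounded, and their indicator functions converge almost everywhere to that of $\tau\mathcal D$. Hadamard's inequality and dominated convergence then show that (15) tends to $p(\tau)$.

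If $\tau=\infty$, then $\mathcal D_n$ eventually contains any given disc $|u|\le r$. The same limit argument, applied to that disc, bounds the upper limit of (15) by $q(r)$. We then let $r\to\infty$. □

## 4 Matrix inverse and quadratic matrix equation

We now let $F$ have a Lipschitz derivative near a root $X_*$, and we assume that

$$F'(X_*)E=NEM, \tag{16}$$

where $N$ is nonsingular and $M$ is diagonalizable with two distinct nonzero eigenvalues, each of multiplicity $m=n/2$. Both nonlinear problems of [11] provide examples.

For the inverse, $F(X)=X^{-1}-A$ has $F'(A^{-1})E=-AEA$, so $M=A$. This includes every nonsingular $2\times2$ matrix with distinct eigenvalues, and also $A=\mathrm{diag}(I_m,\kappa I_m)$.

For the quadratic equation, take

$$F(X)=X^2+\mathrm{diag}(7I_m,5I_m)\,X+\mathrm{diag}(12I_m,4I_m).$$

Its minimal solvent is $X_*=-\mathrm{diag}(3I_m,I_m)$, and $F'(X_*)E=4E+EX_*=E\,\mathrm{diag}(I_m,3I_m)$.

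As before, we take $N=I$ and $M$ diagonal in the proofs, so that $F(X_*+E)=EM+O(\|E\|^2)$.

**Theorem 4.1** *Assume (16) with $M=\mathrm{diag}(I_m,\kappa I_m)$ and $\kappa>1$. Let $X_0=X_*+\delta\widehat E$ and $X_{-1}=X_0-\delta G$, where $\widehat E$ is fixed and nonsingular and $G$ is Gaussian. With probability at least $1-\varepsilon(n,\kappa)$,*

$$\lim_{\delta\to0}\ \sup_k\frac{\|E_k\|}{\|E_{-1}\|+\|E_0\|}=\infty,$$

*where the supremum is over the iterates that are defined.*

**Proof.** The matrices $E_k/\delta$ are the secant iterates of the map $U\mapsto\delta^{-1}F(X_*+\delta U)$, which tends to $U\mapsto UM$ uniformly on bounded sets. For the limit problem, all $S_k$ and $Y_k$ are almost surely nonsingular. By induction on $k$, each $E_k/\delta$ is defined for small $\delta$ and converges to the $k$th error of the limit problem. By Theorem 3.1, those errors are unbounded with the stated probability. □

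The slow rates of Corollary 2.1 persist for the whole infinite sequence.

**Theorem 4.2** *Assume (16), and let $0<\alpha<\beta<1$. There is a nonempty open cone $\mathcal C$ such that, for all sufficiently small $(E_{-1},E_0)\in\mathcal C$, every $S_k$ and $Y_k$ is nonsingular and*

$$\alpha\le\liminf_{k\to\infty}\|E_k\|^{1/k}\le\limsup_{k\to\infty}\|E_k\|^{1/k}\le\beta .$$

**Proof.** Consider first the linear map $U\mapsto UM$, with initial errors $(I-T,\,I)$. Let $H_1(T)$ and $H_2(T)=W$ be the next two errors, and let $\Omega$ be the open set on which $T$ and $W$ are nonsingular. On $\Omega$ define the smooth map

$$\Psi(T)=H_2(T)^{-1}\left(H_2(T)-H_1(T)\right).$$

The linear iteration commutes with left multiplication by nonsingular matrices, so $\Psi$ sends $E_k^{-1}S_{k-1}$ to $E_{k+2}^{-1}S_{k+1}$. By Theorem 2.1, $H_1(T)$ is nonsingular, $\Psi(\Omega)\subseteq\Omega$, and

$$\Psi\circ\Psi=\Psi,\qquad H_2\circ\Psi=H_2. \tag{17}$$

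Indeed, $E_4^{-1}S_3=E_2^{-1}S_1$ and $E_2^{-1}E_4=W$.

Put $r=\alpha\beta$, and take $T$ as in (10) with $\eta^2h(1-h)=r^2$. Then $W$ is the Kronecker product of a $2\times2$ matrix with $I_m$. By (8), that $2\times2$ matrix has two distinct eigenvalues, both of modulus $r$. We can therefore fix an operator norm in which $\|W\|=r$ and $\|W^{-1}\|=1/r$. By (17), $T_*=\Psi(T)$ satisfies $\Psi(T_*)=T_*$ and $H_2(T_*)=W$. Choose $r_\pm$ such that

$$\alpha^2<r_-<r<r_+<\beta^2,\qquad \theta=r_+^2/r_-<1 .$$

We return to the nonlinear problem. For even $k$ with $E_k$ nonsingular, set

$$T_k=E_k^{-1}S_{k-1},\qquad \epsilon_k=\|E_k\|^2\|E_k^{-1}\|\ge\|E_k\| .$$

The matrices $E_k^{-1}E_{k+i}$ are the secant iterates, started from $(I-T_k,\,I)$, of the map

$$U\mapsto E_k^{-1}F(X_*+E_kU)=UM+O(\epsilon_k).$$

The estimate is uniform for bounded $U$ and small $\epsilon_k$. A secant step is a smooth function of the two points and the two values of the map, wherever $Y$ is nonsingular. Hence there are a closed ball $\mathcal B\subset\Omega$ centered at $T_*$ and a number $\bar\epsilon>0$ with the following property. Whenever $T_k\in\mathcal B$ and $\epsilon_k\le\bar\epsilon$, the next two steps involve only nonsingular $S$ and $Y$, and

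$$E_k^{-1}E_{k+i}=H_i(T_k)+O(\epsilon_k)\quad(i=1,2),\qquad T_{k+2}=\Psi(T_k)+O(\epsilon_k), \tag{18}$$

with uniform constants. Since $\Psi(\mathcal B)$ is a compact subset of $\Omega$, (17) also gives

$$\Psi(T_{k+2})=\Psi(T_k)+O(\epsilon_k). \tag{19}$$

After shrinking $\mathcal B$ and $\bar\epsilon$, we have $\|E_k^{-1}E_{k+2}\|\le r_+$ and $\|E_{k+2}^{-1}E_k\|\le1/r_-$. Therefore

$$r_-\|E_k\|\le\|E_{k+2}\|\le r_+\|E_k\|,\qquad \epsilon_{k+2}\le\theta\epsilon_k . \tag{20}$$

Let $\mathcal U\subset\mathcal B$ be an open neighborhood of $T_*$ that $\Psi$ maps into the concentric ball of half the radius. Suppose that $T_0\in\mathcal U$ and $\epsilon_0\le\bar\epsilon$. As long as $T_0,T_2,\dots,T_k\in\mathcal B$, summing (19) and using (18) and (20) gives

$$\|T_{k+2}-\Psi(T_0)\|\le c_1(\epsilon_0+\epsilon_2+\dots+\epsilon_k)\le\frac{c_1\epsilon_0}{1-\theta},$$

with $c_1$ independent of $k$ and of the initial guesses. If $\epsilon_0$ is small enough, this puts $T_{k+2}$ in $\mathcal B$. By induction, (18) and (20) hold for all even $k$. Since $H_1$ is nonsingular on $\mathcal B$, (18) also shows that $\|E_{k+1}\|/\|E_k\|$ stays between two positive constants. The bounds on the rate follow.

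Finally, let $\mathcal C$ consist of the pairs with $E_0$ nonsingular, $E_0^{-1}S_{-1}\in\mathcal U$ and $\|E_0\|\|E_0^{-1}\|<2$. This is an open cone that contains $(I-T_*,\,I)$, and on it $\epsilon_0<2\|E_0\|$. □

These results do not conflict with the theorems of [11] on the secant-Schulz iteration $X_{k+1}=X_{k-1}+X_k-X_{k-1}AX_k$. That iteration is derived from Algorithm 1 for simultaneously diagonalizable data, and it satisfies $I-AX_{k+1}=(I-AX_{k-1})(I-AX_k)$ for all data. Theorems 4.1 and 4.2 show that neither its stability nor its superlinear convergence carries over to Algorithm 1, even on the same equation.

## 5 Conclusions and perspectives

On the linear equations of section 2, the matrix secant method conserves a commutator. Its rate is fixed by the relative position of the two initial guesses, and making both errors smaller by a common factor has no effect on it. For problem (2) with fixed $\kappa>1$ and large $n$, a random position leads to divergence with overwhelming probability.

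This also locates the gap in the informal argument of [11, Section 2]. That argument controls $A_{k+1}S_k-F'(X_*)S_k$, which vanishes identically for every linear problem, whereas the step $S_k$ is computed with $A_k$. A local convergence theorem for Algorithm 1 must restrict the relative position of the initial guesses, or exclude derivatives arbitrarily close to the identity. For the random guesses of Theorem 3.2, a guarantee based only on the condition number requires $\kappa-1=O(n^{-1/4})$.

Our proofs use the quadratic relation (4), and they leave open the behavior for a general $M$ and for a general Sylvester operator. For nonlinear problems, Theorem 4.1 does not exclude convergence after the initial amplification, and we have not analyzed the scalar initial guesses used in the quadratic experiments of [11]. It would be useful to know whether restarts or damping can give local convergence while keeping only $n\times n$ linear algebra.
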